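\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}

\title{\bf Selection consistency under functional factor augmentation via a contracting projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factor augmentation allows a penalized regression to select among functional covariates that are strongly correlated. Its main guarantee, Theorem 2 of Ma, Shen, Feng and Liu (2025), gives support recovery, error bounds in three norms and sign consistency for generalized linear models. The existing proof first transfers the regularity conditions to the estimated design and then constructs a primal--dual witness. In this article, a one-page proof is given that needs neither step. The loss is written as the quadratic form of the true design plus a single remainder. On an $\ell_1$ ball, a linear projection onto the true support is then shown to lower the objective at every point that uses a false variable. The proof relies only on calculus, convexity and the Cauchy--Schwarz inequality. It covers the same range of tuning parameters and gives smaller constants in all three bounds.
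\end{abstract}

\section{Introduction}\label{sec:intro}

Regression on a collection of curves is commonly carried out by replacing each curve with its leading principal component scores; see \citet{hall2007} and \citet{kong2016}, among others. Choosing the relevant curves then becomes a sparse regression problem, to which the lasso \citep{tibshirani1996} can be applied. The lasso identifies the correct variables under an irrepresentable condition, which limits how well an irrelevant variable can be imitated by the relevant ones \citep{meinshausen2006,zhao2006,wainwright2009}.

Covariates that share latent factors often violate this condition. A remedy is to regress on the estimated factors and the estimated idiosyncratic components \citep{kneip2011,fan2020}. \citet{ma2025} developed this remedy for functional covariates, under the name functional factor augmentation selection model (fFASM). Their main result, Theorem 2 of that paper, says that the estimator selects no false variable, bounds its $\ell_\infty$, $\ell_2$ and $\ell_1$ errors, and gives sign consistency when the signal is strong enough. Its proof follows \citet{fan2020} and passes through six lemmas.

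Two issues account for the length of that proof. The first is the primal--dual witness method of \citet{wainwright2009}. One solves an oracle problem restricted to the true support, bounds its error, verifies strict dual feasibility, and argues that the full problem has no other solutions. The general theorems of \citet{lee2015} and \citet{li2015} are proved in this way, and the method remains in current use \citep[e.g.,][]{mesforush2026}.

The second issue is that the assumptions concern the true factors, whereas the estimator is computed from estimated ones. The general theorems just mentioned require the irrepresentable condition for the loss that is actually minimized. Before one of them can be applied, the inverse Hessian and the irrepresentable matrix must therefore be carried from one design to the other by matrix perturbation bounds.

We avoid both issues by reading the irrepresentable condition as a statement about a projection. The projection onto the true support that is orthogonal for the true Hessian shrinks the $\ell_1$ norm. This reading goes back to \citet{tropp2004}, who used such a contraction for noiseless basis pursuit. Penalized least squares was treated by \citet{tropp2006}, starting from the restricted minimizer. We also use the standard device of localizing a convex objective to a ball \citep{hjort1993,buhlmann2011}; an $\ell_1$ side constraint appears, together with a witness, in \citet{loh2017}. We have not seen these ingredients combined as they are here. The combination has two parts.
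\begin{itemize}
\item The noise, the nonlinearity of the link and the factor estimation error are collected in one remainder, which is controlled by one entrywise estimate. No matrix built from the estimated design is inverted, and no condition is transferred to it.
\item The projection maps the $\ell_1$ ball into itself and saves more on the penalty than it can lose on the remainder. The support is thus identified first, before any error bound is known, and no oracle problem or dual certificate is needed.
\end{itemize}

Section \ref{sec:structure} recalls the factor structure. Section \ref{sec:model} describes the estimator and states two lemmas and the theorem, and Section \ref{sec:conclusion} compares the argument with earlier ones. In the Supplementary Material, Section \ref{sec:regularity} comments on the hypotheses, and Section \ref{sec:proof}, which does not depend on it, contains the complete proof.

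\textbf{Notation}: We write $[d]=\{1,\ldots,d\}$. Subvectors and submatrices are denoted by $\bm v_I$ and $\bm Q_{IJ}$. For a matrix, $\|\cdot\|_q$ is the operator norm induced by the $\ell_q$ norm, and $\|\cdot\|_{\max}$ is the largest absolute entry. A positive number divided by zero is read as $+\infty$.

\section{The functional factor augmentation structure}\label{sec:structure}

\subsection{Functional covariates and their scores}

Subject $i\in[n]$ carries centered curves $X_i^{(1)},\ldots,X_i^{(G)}$ on an interval $\mathcal T$. Let $\phi_j^{(g)}$, $j\in[m_g]$, be the leading covariance eigenfunctions of the $g$-th curve. The scores $\int_{\mathcal T}X_i^{(g)}(t)\phi_j^{(g)}(t)\,dt$ are stacked into $\bm a_i\in\mathbb R^p$, where $p=\sum_g m_g$, and $\bm A$ is the matrix with rows $\bm a_i^\top$. As in Theorem 2 of \citet{ma2025}, $\bm A$ is taken as given.

\subsection{Latent factors and their estimates}

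Dependence among the curves is described by factors $\bm f_i\in\mathbb R^K$, a $p\times K$ loading matrix $\bm B$ and idiosyncratic components $\bm u_i$. Let $\bm F$ and $\bm U$ have rows $\bm f_i^\top$ and $\bm u_i^\top$. The principal component estimates \citep{bai2003} take $\widehat{\bm F}/\sqrt n$ to consist of the $K$ leading unit eigenvectors of $\bm A\bm A^\top$, with $\widehat{\bm B}=\bm A^\top\widehat{\bm F}/n$ and $\widehat{\bm U}=\bm A-\widehat{\bm F}\widehat{\bm B}^\top$. The scores therefore have two decompositions,
\begin{equation}\label{eq:factor}
\bm a_i=\bm B\bm f_i+\bm u_i=\widehat{\bm B}\widehat{\bm f}_i+\widehat{\bm u}_i .
\end{equation}
Put $p_1=p+1$ and $d=p_1+K$. The true and the estimated augmented designs are the $n\times d$ matrices $\bm W$ and $\widehat{\bm W}$ with rows $\bm w_i^\top=(1,\bm u_i^\top,\bm f_i^\top)$ and $(1,\widehat{\bm u}_i^\top,\widehat{\bm f}_i^\top)$.

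\section{Selection in the factor augmented model}\label{sec:model}

\subsection{The penalized estimator}

Let $\beta_0^*$ be the true intercept, and let $\bm H^*\in\mathbb R^p$ hold the coefficients of the true regression functions in the bases $\phi_j^{(g)}$. The true linear predictor $\bm z^*$ has entries $z_i^*=\beta_0^*+\bm a_i^\top\bm H^*$. Write $\bm H_1=(\beta_0,\bm H^\top)^\top$ and $\bm\theta=(\bm H_1^\top,\bm\gamma^\top)^\top\in\mathbb R^d$, and define $\bm H_1^*$ likewise. Given responses $y_i$ and a known function $b$, the fFASM estimator $\widehat{\bm H}$ is the $\bm H$-block of a minimizer of
\begin{equation}\label{eq:objective}
L_n(\bm y,\widehat{\bm W}\bm\theta)+\lambda\|\bm H_1\|_1,
\qquad\text{where}\quad
L_n(\bm y,\bm z)=\frac1n\sum_{i=1}^n\{-y_iz_i+b(z_i)\}.
\end{equation}
The factor coefficients $\bm\gamma$ are not penalized. The true parameter $\bm\theta^*$ has blocks $\bm H_1^*$ and $\bm B^\top\bm H^*$, so that $\bm W\bm\theta^*=\bm z^*$.

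\subsection{Theoretical guarantees for variable selection}

All statements below concern a fixed sample. Let
\[
S=\supp(\bm H_1^*)\cup\{p_1+1,\ldots,d\},\qquad S_2=[d]\setminus S,\qquad s=|S|,
\]
and let $\bm Q=n^{-1}\sum_i b''(z_i^*)\bm w_i\bm w_i^\top$ be the Hessian of $\bm\theta\mapsto L_n(\bm y,\bm W\bm\theta)$ at $\bm\theta^*$.

\begin{assumption}\label{as:smooth}
(Smoothness). The function $b$ is in $C^3(\mathbb R)$, with $0\le b''\le M_2$ and $|b'''|\le M_3$.
\end{assumption}

\begin{assumption}\label{as:hessian}
(Curvature and irrepresentability). For some $\kappa_2>\kappa_\infty>0$ and $0<\tau<1/2$,
\[
\|\bm Q_{SS}^{-1}\|_2\le\frac1{4\kappa_2},\qquad
\|\bm Q_{SS}^{-1}\|_\infty\le\frac1{4\kappa_\infty},\qquad
\|\bm Q_{S_2S}\bm Q_{SS}^{-1}\|_\infty\le1-2\tau .
\]
\end{assumption}

\begin{assumption}\label{as:design}
(Accuracy of the estimated design). For some $M_0>2$, $\|\bm W\|_{\max}\le M_0/2$. For some invertible $\bm V=\operatorname{diag}(\bm I_{p_1},\bm V_0)$, the matrix $\overline{\bm W}=\widehat{\bm W}\bm V$, with rows $\overline{\bm w}_i^\top$ and entries $\bar w_{ij}$, satisfies
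\[
\|\overline{\bm W}-\bm W\|_{\max}\le\frac{M_0}2,\qquad
\max_{j\in[d]}\Big(\frac1n\sum_{i=1}^n|\bar w_{ij}-w_{ij}|^2\Big)^{1/2}
\le\delta:=\frac{2\kappa_\infty\tau}{3M_0M_2s}.
\]
\end{assumption}

These are Assumptions 3--5 of \citet{ma2025}, with two conventions of their proof written out. First, they put $S=\supp(\bm\theta^*)$ and treat every index outside $S$ as penalized, so the factor indices must be counted in $S$. The two definitions of $S$ agree whenever $\bm B^\top\bm H^*$ has no zero entry. Second, they phrase boundedness in terms of the curves and use it only in the form $\|\bm W\|_{\max}\le M_0/2$, recorded in their Lemma 5. Section \ref{sec:regularity} shows that their theorem would be false without either convention.

Define
\[
M=M_0^3M_3s^{3/2},\qquad
\varepsilon^*=\max_{j\in[d]}\Big|\frac1n\sum_{i=1}^n\bar w_{ij}\{b'(z_i^*)-y_i\}\Big|,
\]
and consider tuning parameters in the range
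\begin{equation}\label{eq:range}
\frac{7\varepsilon^*}{\tau}<\lambda<\frac{\kappa_2\kappa_\infty\tau}{12M\sqrt s}.
\end{equation}

As in \citet{fan2020}, we center the problem at the vector $\widehat{\bm\theta}^*$ with blocks $\bm H_1^*$ and $\widehat{\bm B}^\top\bm H^*$. By \eqref{eq:factor}, $\widehat{\bm W}\widehat{\bm\theta}^*=\bm z^*$. The substitution $\bm\theta=\widehat{\bm\theta}^*+\bm V\bm v$ is a bijection of $\mathbb R^d$ with $\bm v_{[p_1]}=\bm H_1-\bm H_1^*$. It turns \eqref{eq:objective} into the convex function
\begin{equation}\label{eq:Phi}
\Phi(\bm v)=\tfrac12\bm v^\top\bm Q\bm v+R(\bm v)+\lambda\|\bm H_1^*+\bm v_{[p_1]}\|_1,
\end{equation}
where $R(\bm v)=L_n(\bm y,\bm z^*+\overline{\bm W}\bm v)-\tfrac12\bm v^\top\bm Q\bm v$. We study $\Phi$ on the ball
\[
\mathcal B=\{\bm v\in\mathbb R^d:\|\bm v\|_1\le\rho\},\qquad \rho=\frac{3s\lambda}{4\kappa_2}.
\]

\begin{lemma}\label{lem:remainder}
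Under Assumptions \ref{as:smooth}--\ref{as:design} and \eqref{eq:range}, $\|\nabla R\|_\infty\le\tau\lambda$ on $\mathcal B$. Consequently, $|R(\bm v)-R(\bm v')|\le\tau\lambda\|\bm v-\bm v'\|_1$ for $\bm v,\bm v'\in\mathcal B$.
\end{lemma}

Lemma \ref{lem:remainder} is the only place where the noise, the bounds on $b$ and the accuracy of the factors are estimated. Next, define a linear map $\bm P$ by
\[
(\bm P\bm v)_S=\bm v_S+\bm Q_{SS}^{-1}\bm Q_{SS_2}\bm v_{S_2},\qquad (\bm P\bm v)_{S_2}=\bm 0 .
\]

\begin{lemma}\label{lem:projection}
Under the same conditions, every $\bm v\in\mathcal B$ satisfies $\bm P\bm v\in\mathcal B$ and
\[
\Phi(\bm P\bm v)\le\Phi(\bm v)-2\tau^2\lambda\|\bm v_{S_2}\|_1 .
\]
\end{lemma}

\begin{remark}
The map $\bm P$ replaces each false variable by its weighted least squares fit on the true ones. The irrepresentable condition says that the replacement is cheaper in $\ell_1$ norm. This one fact both lowers the penalty and keeps the point in the region where Lemma \ref{lem:remainder} applies.
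\end{remark}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:design} hold.
\begin{itemize}
\item[(a)] If $\lambda$ satisfies \eqref{eq:range}, then \eqref{eq:objective} attains its minimum. Every minimizer satisfies $\supp(\widehat{\bm H})\subseteq\supp(\bm H^*)$ and
\[
\|\widehat{\bm H}-\bm H^*\|_\infty\le\frac{3\lambda}{8\kappa_\infty},\qquad
\|\widehat{\bm H}-\bm H^*\|_2\le\frac{3\lambda\sqrt s}{8\kappa_2},\qquad
\|\widehat{\bm H}-\bm H^*\|_1\le\frac{3\lambda s}{8\kappa_2}.
\]
\item[(b)] Suppose that, for some $C>7$,
\[
\varepsilon^*<\frac{\kappa_2\kappa_\infty\tau^2}{12CM\sqrt s}
\qquad\text{and}\qquad
\min_{j\in\supp(\bm H_1^*)}|(\bm H_1^*)_j|>\frac{6C\varepsilon^*}{5\kappa_\infty\tau}.
\]
Then $\sign(\widehat{\bm H})=\sign(\bm H^*)$ for every $\lambda\in(7\varepsilon^*/\tau,\,C\varepsilon^*/\tau)$.
\end{itemize}
\end{theorem}

Theorem \ref{thm:main} contains Theorem 2 of \citet{ma2025}. The range \eqref{eq:range} and part (b) are the same as theirs. Their three error bounds are $6\lambda/(5\kappa_\infty)$, $4\lambda\sqrt s/\kappa_2$ and $6\lambda s/(5\kappa_\infty)$, each of which exceeds the corresponding bound in (a). In terms of the curves, (a) says that no covariate whose block of $\bm H^*$ vanishes is selected, and (b) says that all the others are.

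\section{Conclusion}\label{sec:conclusion}

In this article, the selection theorem for the fFASM is derived from one entrywise Hessian estimate and two comparisons. Comparing $\Phi(\bm v)$ with $\Phi(\bm P\bm v)$ gives the support, and comparing it with $\Phi(\bm 0)$ shows that the ball constraint is inactive. All three error bounds are then read off from a single inequality.

The proof in \citet{ma2025} needs, in addition, perturbation bounds for inverse matrices, the irrepresentable condition for the estimated design, invertibility of the Hessian on a neighborhood, a separate analysis of the oracle estimator in each norm, and a dual feasibility argument. Using \citet{lee2015} or \citet{li2015} instead would still require the transfer of conditions and the witness, and their theorems bound only the $\ell_2$ error. Our argument does use the smoothness of the loss at points not supported on $S$. This is automatic under Assumptions \ref{as:smooth} and \ref{as:design}, but it is not assumed in the results of \citet{li2015} and \citet{fan2020} for abstract losses, which we do not claim to reprove.

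\newpage
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{On the Regularity Conditions}\label{sec:regularity}

This section is not used in the proof. It shows that neither of the two conventions described after Assumption \ref{as:design} can be dropped. Both examples have $n=3$, $K=1$, and two curves on $[0,1]$ with $m_g=1$ and $\phi_1^{(g)}\equiv1$. We take $\beta_0^*=0$, $\bm H^*=(1,0)^\top$ and $y_i=b'(z_i^*)$. Then $\varepsilon^*=0$, and $\bm z^*$ minimizes $L_n(\bm y,\cdot)$. The vectors
\[
\bm x=(2,0,-2)^\top,\qquad \bm e=(1,-2,1)^\top/\sqrt2
\]
are orthogonal to each other and to $(1,1,1)^\top$. In both examples the objective is coercive and $\bm e$ is the leading eigenvector of $\bm A\bm A^\top$. Thus $\widehat{\bm F}=\bm e$ and $\widehat{\bm U}=\bm U$, and a suitable $\bm V_0$ gives $\overline{\bm W}=\bm W$.

\begin{example}
(The factor indices must belong to $S$.) Let $\bm F=\bm e$, $\bm U=(\bm x,\bm 0)$ and $\bm B=(0,2)^\top$, so that $\supp(\bm\theta^*)=\{2\}$. Let $b$ satisfy Assumption \ref{as:smooth}, vanish on $(-\infty,0]$ and have $b''(2)>0$. Then $\bm Q$ is a positive multiple of $\bm w_1\bm w_1^\top$, where $\bm w_1=(1,2,0,1/\sqrt2)^\top$. With $\{2\}$ in place of $S$, all the assumptions hold for $\tau=1/4$ and $M_0=4$.

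The parameter $(0,1/2,0,\sqrt2)^\top$ has linear predictor $(2,-2,0)^\top$, whose loss equals that of $\bm z^*=(2,0,-2)^\top$. Every minimizer therefore has $\|\widehat{\bm H}\|_1\le1/2$. Hence $\|\widehat{\bm H}-\bm H^*\|_\infty\ge1/2$ for all $\lambda>0$, which violates the bound $6\lambda/(5\kappa_\infty)$ when $\lambda$ is small.
\end{example}

\begin{example}
(The bound must apply to $\bm W$.) Assumption 5 of \citet{ma2025} bounds the eigenfunctions by $M_\gamma$, the idiosyncratic part of each curve by $M_\gamma M_0/2$, and the factor part by $M_\gamma M_0\|\bm B\|_2/2$. For large $T$, let $\bm F=T\bm e$, $\bm U=T(\bm x,-\bm x/2)$ and $\bm B=(1,2)^\top$. These three bounds hold with $M_\gamma=T$ and $M_0=4$, and $S=\supp(\bm\theta^*)=\{2,4\}$.

The entries of $\bm z^*=T(\bm x+\bm e)$ are more than $2$ apart. Define $b$ by $b''(z)=\sum_i\max\{0,1-(z-z_i^*)^2\}^2$ and $b'(-\infty)=0$. Then $0\le b'\le4$, we may take $M_2=1$ and $M_3=2$, and $\bm Q=\bm W^\top\bm W/3$. Assumption \ref{as:hessian} holds with $\kappa_2=T^2/4$, $\kappa_\infty=T^2/5$ and $\tau=1/4$, so $\lambda=9T$ satisfies \eqref{eq:range} for large $T$. The partial derivatives of the loss with respect to $\bm H$ never exceed $8T$ in absolute value, so $\widehat{\bm H}=\bm 0$. The error is $1$, whereas $6\lambda/(5\kappa_\infty)=54/T$.
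\end{example}

\section{Proofs of the Lemmas and the Theorem}\label{sec:proof}

\noindent\textbf{Proof of Lemma \ref{lem:remainder}.}
Let $\bm v\in\mathcal B$ and $j,k\in[d]$. Differentiating $R$ twice gives
\begin{align*}
\nabla^2_{jk}R(\bm v)
={}&\frac1n\sum_{i=1}^n\big\{b''(z_i^*+\overline{\bm w}_i^\top\bm v)-b''(z_i^*)\big\}\bar w_{ij}\bar w_{ik}\\
&+\frac1n\sum_{i=1}^nb''(z_i^*)\big\{(\bar w_{ij}-w_{ij})\bar w_{ik}+w_{ij}(\bar w_{ik}-w_{ik})\big\}.
\end{align*}
Since $\|\overline{\bm W}\|_{\max}\le M_0$, the first average is at most $M_0^3M_3\rho$ in absolute value, and \eqref{eq:range} bounds this by $\kappa_\infty\tau/(16s)$. By Cauchy--Schwarz, the second is at most $M_2(M_0+M_0/2)\delta=\kappa_\infty\tau/s$ in absolute value. As $\kappa_\infty<\kappa_2$,
\begin{equation}\label{eq:entry}
\|\nabla^2R(\bm v)\|_{\max}\le\frac{17\kappa_2\tau}{16s}\qquad(\bm v\in\mathcal B).
\end{equation}
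Now $\|\nabla R(\bm 0)\|_\infty=\varepsilon^*<\tau\lambda/7$. Integrating \eqref{eq:entry} along the segment from $\bm 0$ to $\bm v$ yields
\[
\|\nabla R(\bm v)\|_\infty\le\frac{\tau\lambda}7+\frac{17\kappa_2\tau}{16s}\,\rho
=\Big(\frac17+\frac{51}{64}\Big)\tau\lambda<\tau\lambda .
\]
The Lipschitz bound follows because $\mathcal B$ is convex. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:projection}.}
Put $m=\|\bm v_{S_2}\|_1$ and $\bm h=\bm v-\bm P\bm v$, so that $\bm h_{S_2}=\bm v_{S_2}$ and $\bm h_S=-\bm Q_{SS}^{-1}\bm Q_{SS_2}\bm v_{S_2}$. By transposition, $\|\bm Q_{SS}^{-1}\bm Q_{SS_2}\|_1=\|\bm Q_{S_2S}\bm Q_{SS}^{-1}\|_\infty$, and so $\|\bm h_S\|_1\le(1-2\tau)m$. Passing from $\bm v$ to $\bm P\bm v$ thus removes $\ell_1$ mass $m$ on $S_2$ and moves the coordinates in $S$ by at most $(1-2\tau)m$ in total. In particular, $\bm P\bm v\in\mathcal B$. The three terms of \eqref{eq:Phi} change as follows.
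\begin{itemize}
\item The quadratic term does not increase. Indeed, $(\bm Q\bm h)_S=\bm 0$ gives $(\bm P\bm v)^\top\bm Q\bm h=0$, so $\bm v^\top\bm Q\bm v-(\bm P\bm v)^\top\bm Q(\bm P\bm v)=\bm h^\top\bm Q\bm h$, which is nonnegative because $b''\ge0$.
\item The remainder increases by at most $\tau\lambda\|\bm h\|_1\le\tau\lambda(2-2\tau)m$, by Lemma \ref{lem:remainder}.
\item The penalty decreases by at least $\lambda m-\lambda(1-2\tau)m=2\tau\lambda m$, because $S_2\subseteq[p_1]$ and $\bm H_1^*$ vanishes on $S_2$.
\end{itemize}
The total change is at most $-2\tau^2\lambda m$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}.}
(a) Let $\bm v$ be any minimizer of $\Phi$ on the compact set $\mathcal B$. Lemma \ref{lem:projection} forces $\bm v_{S_2}=\bm 0$. The eigenvalues of $\bm Q_{SS}$ are at least $4\kappa_2$. Hence Cauchy--Schwarz, the inequality $\Phi(\bm v)\le\Phi(\bm 0)$ and Lemma \ref{lem:remainder} give
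\[
\frac{2\kappa_2}{s}\|\bm v\|_1^2\le\tfrac12\bm v^\top\bm Q\bm v\le(1+\tau)\lambda\|\bm v\|_1 .
\]
Since $\tau<1/2$, it follows that $\|\bm v\|_1<\rho$. So no minimizer on $\mathcal B$ lies on its boundary. If some $\bm v'\notin\mathcal B$ had $\Phi(\bm v')\le\Phi(\bm v)$, then by convexity the segment from $\bm v$ to $\bm v'$ would cross the boundary at such a minimizer. The minimizers of $\Phi$ on $\mathbb R^d$ are therefore exactly its minimizers on $\mathcal B$.

Changing one coordinate of $\bm v$ by $t$ changes the penalty by at most $\lambda|t|$. Minimality thus implies $\|\bm Q\bm v+\nabla R(\bm v)\|_\infty\le\lambda$. With $\bm v_{S_2}=\bm 0$ and Lemma \ref{lem:remainder}, this gives
\[
\|\bm Q_{SS}\bm v_S\|_\infty\le(1+\tau)\lambda\le\tfrac32\lambda .
\]
The two bounds on $\bm Q_{SS}^{-1}$ now yield
\[
\|\bm v\|_\infty\le\frac{3\lambda}{8\kappa_\infty},\qquad
\|\bm v\|_2\le\frac{3\lambda\sqrt s}{8\kappa_2},\qquad
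\|\bm v\|_1\le\sqrt s\,\|\bm v\|_2\le\frac{3\lambda s}{8\kappa_2}.
\]
As $\widehat{\bm H}_1-\bm H_1^*=\bm v_{[p_1]}$ and $\bm v_{S_2}=\bm 0$, part (a) follows.

(b) The condition on $\varepsilon^*$ places every such $\lambda$ in the range \eqref{eq:range}. By (a), $\widehat{\bm H}$ vanishes wherever $\bm H^*$ does. At any other coordinate the error is at most $3\lambda/(8\kappa_\infty)<6C\varepsilon^*/(5\kappa_\infty\tau)$, which is less than the absolute value of the true coefficient. The signs therefore agree. \hfill$\square$

\begin{remark}
The minimizer is also unique, although the proof does not need this. For $\bm v\in\mathcal B$ and $\bm h$ supported on $S$, \eqref{eq:entry} gives $\bm h^\top\{\bm Q+\nabla^2R(\bm v)\}\bm h\ge(4-17\tau/16)\kappa_2\|\bm h\|_2^2$. Hence $\Phi$ is strictly convex on $\{\bm v\in\mathcal B:\bm v_{S_2}=\bm 0\}$, a convex set that contains every minimizer.
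\end{remark}

\end{document}
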